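\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Sharp coefficient conditions for approximating fixed points of Lipschitz symmetric generalized hybrid mappings with $\alpha+\beta\ge 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the coefficient conditions in the extragradient theorems of Dinh and Kim for $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid mappings can be relaxed. Let $L>1$, $\alpha+\beta\ge0$ and $\beta+\delta\le0$ (if the last inequality fails, only the identity can qualify). Consider the $L$-Lipschitz self-mappings of this type that have a fixed point. We prove that every closed convex subset of every real Hilbert space admits an algorithm which uses values of the mapping and always converges to a fixed point if and only if
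\[
\alpha+2\beta+\gamma\ge0\quad\text{and}\quad(\alpha+\beta)L^2+\beta+\gamma+\delta(L-1)^2>0 .
\]
In this range, under the assumptions of Dinh and Kim on the bifunction, a hybrid extragradient algorithm converges strongly to the nearest common solution of the fixed point problem and an equilibrium problem, whenever one exists. Outside this range we construct examples on unbounded convex sets. On them, the residuals of any algorithm, even a randomized one, can decay arbitrarily slowly in $\ell^2$, and convergence fails in nonseparable spaces. If in addition $\alpha+2\beta+\gamma\le0$, no deterministic algorithm can guarantee even weak convergence to a fixed point in $\ell^2$.

\medskip\noindent
{\bf Mathematics Subject Classification} 47H09 $\cdot$ 47H10 $\cdot$ 47J25 $\cdot$ 65K15 $\cdot$ 68Q17
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, not necessarily separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. Given a nonempty closed convex set $C\subset\HH$ and a bifunction $f:C\times C\to\RR$ that vanishes on the diagonal, the equilibrium problem \cite{BO} asks for a point $x^*\in C$ with
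\[
f(x^*,y)\ge0,\quad\forall y\in C .
\]
Its solutions form the set $Sol(C,f)$, and the fixed points of a mapping $T:C\to C$ form the set $Fix(T)$. The mapping $T$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid \cite{HST,KT,TWY} if, for all $x,y\in C$,
\begin{multline}\label{sgh}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline}
The choice $x=y$ shows that $T=I$ when $\beta+\delta>0$, so only $\beta+\delta\le0$ is of interest.

Moradlou and Alizadeh \cite{MA} approximated a point of $S=Sol(C,f)\cap Fix(T)$ for monotone $f$ under the conditions
\begin{equation}\label{old}
\alpha+2\beta+\gamma\ge0,\qquad\alpha+\beta>0,\qquad\delta\ge0 .
\end{equation}
In 2015, Dinh and Kim \cite{DK} treated pseudomonotone $f$ by joining an extragradient step, an Ishikawa-type step and the hybrid projection method \cite{NT}:
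\begin{equation}\label{dk}
\begin{cases}
y^k=\arg\min\{\rho_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
z^k=\arg\min\{\rho_kf(y^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\
u^k=\beta_k\big(\alpha_kx^k+(1-\alpha_k)Tx^k\big)+(1-\beta_k)Tz^k,\\
A_k=\{x\in C:\|x-u^k\|\le\|x-x^k\|,\ \langle x-x^k,x^0-x^k\rangle\le0\},\\
x^{k+1}=P_{A_k}(x^0).
\end{cases}
\end{equation}
Their Theorem 1 gives $x^k\to P_S(x^0)$ for suitable parameters, provided that $S\neq\emptyset$, that (\ref{old}) holds, and that $f$ satisfies $(A_1)$--$(A_4)$ below. Their linesearch variant also assumes (\ref{old}). One may ask how much of (\ref{old}) is needed only by these iterations, and how much is needed by every algorithm.

Some relaxations are known. Under the first two conditions of (\ref{old}), each $q\in Fix(T)$ satisfies
\begin{equation}\label{demi}
\|Tx-q\|^2\le\|x-q\|^2+\nu\|x-Tx\|^2,\qquad\nu=-\delta/(\alpha+\beta).
\end{equation}
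For $\nu<1$ the mapping is demicontractive, and it is standard to average it with the identity; see \cite{HST,KT,Mai,TWY,VSH}. The value $\nu=1$ corresponds to pseudocontractions, which Ishikawa's iteration and its hybrid version handle when they are Lipschitz \cite{Ish,Zhou}. For $\nu>1$, inequality (\ref{demi}) is the weak Minty condition \cite{DDJ} for $I-T$, with parameter $\sigma=(\nu-1)/2$. For an $\ell$-Lipschitz operator on a Euclidean space, the admissible range of $\sigma$ was enlarged in \cite{PLPFC,FLC}, and Alacaoglu, Kim and Wright \cite{AKW} reached $\sigma<1/\ell$; see also \cite{PMC}. The negative results that we know of in this setting concern particular iterations \cite{GTHG,PLPFC} or methods confined to the span of the observed values \cite{LK}.

In this paper, we find the exact limit for $L$-Lipschitz self-mappings, where $L>1$, $\alpha+\beta\ge0$ and $\beta+\delta\le0$. It is
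\begin{equation}\label{new}
\alpha+2\beta+\gamma\ge0,\qquad(\alpha+\beta)L^2+\beta+\gamma+\delta(L-1)^2>0 .
\end{equation}
The coefficients of nonexpansive and of nonspreading mappings lie on the hyperplane $\alpha+2\beta+\gamma=0$. There, (\ref{new}) replaces $\delta\ge0$ by
\[
\delta>-(\alpha+\beta)\,\frac{L+1}{L-1}.
\]
Under (\ref{new}), the conclusion of \cite[Theorem 1]{DK} holds for a modification of (\ref{dk}) (Theorem~\ref{T1}). Our main results show what happens when (\ref{new}) fails, even by equality in its second condition. They take $f=0$ and apply to algorithms that use values of $T$ in an arbitrary way.
\begin{itemize}
\item In $\ell^2$, the residuals of any deterministic or randomized algorithm can be made to decay as slowly as we please. In a nonseparable space, the algorithm can be kept away from the fixed point forever (Theorem~\ref{T2}).
\item If also $\alpha+2\beta+\gamma\le0$, then already in $\ell^2$ every deterministic algorithm fails, for some $T$, to converge weakly to its unique fixed point (Theorem~\ref{T3}).
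\end{itemize}
We also treat mappings with no continuity assumption, as in \cite{DK}. For these, with $\beta+\delta\le0$ and off the hyperplane $\alpha+\beta+\delta=0$, the exact conditions are $\alpha+2\beta+\gamma\ge0$ and $\alpha+\beta+\delta>0$, whatever the sign of $\alpha+\beta$ (Corollary~\ref{C1}). The sets $C$ in our examples are unbounded, and we do not claim that the conditions are necessary on bounded sets.

The algorithm combines existing ideas: a resolvent computed by an inner contraction \cite{AKW,FLC}, and a relative error test followed by a separating half-space \cite{SS,PMC}. The examples start from the shift operator, which is behind Kakutani's fixed point free mapping \cite{Kak} and the stagnation of Krylov methods \cite{NRT}. They also use the resisting oracle technique \cite{NY} and a logarithmic spiral in the spirit of John \cite{John}. The new step is Lemma~\ref{lift}. It attaches a nonlinear equation to a shift on an acute cone, and it meets both (\ref{sgh}) and the Lipschitz bound with no loss in the constants.

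Section 2 collects the assumptions and some auxiliary facts. Section 3 gives the algorithm and proves its convergence. Section 4 contains the lower bounds and the resulting characterization.

\section{Preliminaries}

For a nonempty closed convex set $A$, the metric projection $P_A(x)$ is the unique $z\in A$ such that $\langle x-z,y-z\rangle\le0$ for all $y\in A$.

\begin{lemma}[\cite{YX}]\label{yx}
Let $A\subset\HH$ be nonempty, closed and convex, and let $u\in\HH$. If $\|x^k-u\|\le\|P_A(u)-u\|$ for all $k$ and all weak cluster points of $\{x^k\}$ lie in $A$, then $x^k\to P_A(u)$.
\end{lemma}

Our assumptions on the bifunction are those of \cite[Theorem 1]{DK}.
\begin{itemize}
\item[$(A_1)$] $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$.
\item[$(A_2)$] Each function $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
\item[$(A_3)$] $f(x,q)\le0$ for $x\in C$ and $q\in Sol(C,f)$.
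\item[$(A_4)$] For some $L_1,L_2>0$ and all $x,y,z\in C$,
\[
f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2 .
\]
\end{itemize}
Under $(A_1)$--$(A_3)$, the set $Sol(C,f)$ equals $\{q\in C:f(x,q)\le0,\ \forall x\in C\}$, so it is closed and convex. Indeed, one inclusion is $(A_3)$. For the other, take $q$ in the latter set and $y\in C$, and put $y_t=q+t(y-q)$ with $0<t<1$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, and $t\downarrow0$ gives $f(q,y)\ge0$.

\begin{lemma}[\cite{Anh}; see {\cite[Lemma 7]{DK}}]\label{anh}
Assume $(A_2)$--$(A_4)$. Let $x^k\in C$, $\rho_k>0$, and let $y^k,z^k$ be as in (\ref{dk}). Then, for $y\in C$ and $q\in Sol(C,f)$,
\begin{itemize}
\item[(i)] $\rho_k[f(x^k,y)-f(x^k,y^k)]\ge\langle y^k-x^k,y^k-y\rangle$;
\item[(ii)] $\|z^k-q\|^2\le\|x^k-q\|^2-(1-2\rho_kL_1)\|x^k-y^k\|^2-(1-2\rho_kL_2)\|y^k-z^k\|^2$.
\end{itemize}
\end{lemma}

It is convenient to express (\ref{sgh}) through the residual $g=I-T$. From now on,
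\[
s=\alpha+2\beta+\gamma,\qquad a=\alpha+\beta,\qquad b=\alpha+\beta+\delta,\qquad c=-(\beta+\delta),
\]
\[
\Psi(u,v)=s\|u\|^2-2a\langle u,v\rangle+b\|v\|^2,\qquad h(\lambda)=s\lambda^2+2a\lambda+b .
\]
In this notation, (\ref{new}) reads
\begin{equation}\label{new2}
s\ge0,\qquad s+2a(L-1)+b(L-1)^2>0 .
\end{equation}

\begin{lemma}\label{form}
Inequality (\ref{sgh}) is equivalent to
\begin{equation}\label{res}
\Psi\big(x-y,\,g(x)-g(y)\big)\le2c\,\langle g(x),g(y)\rangle .
\end{equation}
\end{lemma}
\noindent{\bf Proof.}
Put $u=x-y$ and $v=g(x)-g(y)$. We have $Tx-Ty=u-v$ and
\[
\|x-Ty\|^2+\|y-Tx\|^2=2\|u\|^2-2\langle u,v\rangle+\|g(x)\|^2+\|g(y)\|^2 .
\]
Insert these in (\ref{sgh}) and use $\|g(x)\|^2+\|g(y)\|^2=\|v\|^2+2\langle g(x),g(y)\rangle$.
\hfill$\Box$

\medskip
The following assumption takes the place of (\ref{old}).
\begin{itemize}
\item[$(A_5)$] $T:C\to C$ satisfies (\ref{sgh}) with $s\ge0$, and $\lambda\ge0$ is a number with $h(\lambda)>0$. If $\lambda>0$, then $T$ is also $L$-Lipschitz with $\lambda(L-1)<1$.
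\end{itemize}

\begin{remark}\label{R1}
If $s\ge0$ and $b>0$, then $(A_5)$ holds with $\lambda=0$, and $T$ need not be continuous. This covers (\ref{old}). If $T$ is $L$-Lipschitz, $L>1$, and (\ref{new2}) holds, then $h(1/(L-1))>0$. Hence $(A_5)$ holds for every $\lambda<1/(L-1)$ that is close enough to $1/(L-1)$.
\end{remark}

\section{An extragradient algorithm with an inner loop}

\noindent{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and $\{\rho_k\}\subset[\underline\rho,\bar\rho]$, where $0<\underline\rho\le\bar\rho<\min\{\frac1{2L_1},\frac1{2L_2}\}$. With $\lambda$ from $(A_5)$, put
\[
\kappa=\frac{h(\lambda)}{2(a+s\lambda)}\quad\text{if }a+s\lambda\ne0,\qquad\kappa=1\quad\text{otherwise}.
\]
\item[]{\bf Iteration $k$} ($k=0,1,2,\dots$).
\begin{itemize}
\item[]{\it Step 1.} Compute $y^k$ and $z^k$ from the two strongly convex programs in (\ref{dk}).
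\item[]{\it Step 2.} Starting from $t^{k,0}=z^k$, generate
\[
t^{k,m+1}=\frac{z^k+\lambda Tt^{k,m}}{1+\lambda},\qquad m=0,1,\dots
\]
Let $t^k$ be the first of the points $t=t^{k,m}$, $m\ge0$, that satisfies
\begin{equation}\label{test}
\|t+\lambda g(t)-z^k\|\le\frac{|\kappa|}2\|g(t)\|,
\end{equation}
and put $u^k=z^k-\frac\kappa2g(t^k)$.
\item[]{\it Step 3.} Put
\begin{align*}
d_k&=(1-2\rho_kL_1)\|x^k-y^k\|^2+(1-2\rho_kL_2)\|y^k-z^k\|^2+\|z^k-u^k\|^2,\\
C_k&=\{x\in\HH:\|x-u^k\|^2\le\|x-x^k\|^2-d_k\},\\
Q_k&=\{x\in\HH:\langle x-x^k,x^0-x^k\rangle\le0\},
\end{align*}
and let $x^{k+1}$ be the projection of $x^0$ onto $A_k=C_k\cap Q_k\cap C$.
\end{itemize}
\end{itemize}

The point $t^{k,1}$ is the usual intermediate point of Ishikawa's iteration, and Step 2 repeats this step. Since $T$ need not be demicontractive, we have to prove that $Fix(T)$ is convex and that $I-T$ is demiclosed at $0$.

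\begin{lemma}\label{inner}
Assume $(A_5)$. For $z\in C$, apply Step 2 with $z$ in place of $z^k$, and call the resulting points $t$ and $u$. There are constants $m_0$ and $M$, depending only on $\lambda$, $\kappa$ and (if $\lambda>0$) $L$, such that:
\begin{itemize}
\item[(a)] the loop stops at an index $m\le m_0$, and $\|g(z)\|\le\frac{2M}{|\kappa|}\|z-u\|$;
\item[(b)] $\|u-q\|^2\le\|z-q\|^2-\|z-u\|^2$ for every $q\in Fix(T)$;
\item[(c)] $Fix(T)$ is closed and convex, and it contains the weak limit of every weakly convergent sequence $\{p^n\}\subset C$ with $g(p^n)\to0$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof.}
(a) If $\lambda=0$, then $t=z$, and we take $m_0=0$, $M=1$. Let $\lambda>0$. The inner iterates $t^m$ are those of a contraction of $C$ with factor $r=\lambda L/(1+\lambda)<1$. The errors
\[
e^m=t^m+\lambda g(t^m)-z=(1+\lambda)(t^m-t^{m+1})
\]
therefore satisfy $\|e^m\|\le r^m\|e^0\|=r^m\lambda\|g(z)\|$. The mapping $g$ is $(1+L)$-Lipschitz, and $z-t^m=\lambda g(t^m)-e^m$. Thus, with $M=1+(1+L)(\lambda+|\kappa|/2)$,
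\begin{equation}\label{gz}
\|g(z)\|\le M\max\Big\{\|g(t^m)\|,\ \frac2{|\kappa|}\|e^m\|\Big\}.
\end{equation}
If (\ref{test}) fails at $t^m$, then $e^m\ne0$, so $g(z)\ne0$, and (\ref{gz}) gives $1\le2M\lambda r^m/|\kappa|$. This bounds $m$. When (\ref{test}) holds, (\ref{gz}) gives $\|g(z)\|\le M\|g(t)\|=\frac{2M}{|\kappa|}\|z-u\|$.

(b) Consider the set
\[
Z=\{q\in C:\Psi(y-q,g(y))\le0,\ \forall y\in C\}.
\]
By (\ref{res}) it contains $Fix(T)$. We prove (b) for all $q\in Z$. Put $v=g(t)$ and $w=t+\lambda v-q$. Then
\[
0\ge\Psi(w-\lambda v,v)=s\|w\|^2-2(a+s\lambda)\langle w,v\rangle+h(\lambda)\|v\|^2,
\]
so $2(a+s\lambda)\langle w,v\rangle\ge h(\lambda)\|v\|^2$. If $a+s\lambda=0$, this forces $v=0$. Otherwise we multiply it by $h(\lambda)/(4(a+s\lambda)^2)$. In both cases $\kappa\langle w,v\rangle\ge\kappa^2\|v\|^2$. By (\ref{test}), $\|w-(z-q)\|\le\frac{|\kappa|}2\|v\|$, and hence $\kappa\langle z-q,v\rangle\ge\frac{\kappa^2}2\|v\|^2$. Consequently,
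\[
\|u-q\|^2=\|z-q\|^2-\kappa\langle z-q,v\rangle+\frac{\kappa^2}4\|v\|^2\le\|z-q\|^2-\|z-u\|^2 .
\]

(c) For $q\in Z$, the last inequality with $z=q$ gives $u=z$, and then (a) gives $g(q)=0$. So $Fix(T)=Z$, and $Z$ is closed and convex because $s\ge0$. Now let $p^n\rightharpoonup p$ and $g(p^n)\to0$. For $y\in C$,
\[
\Psi\big(y-p^n,g(y)-g(p^n)\big)\le2c\langle g(y),g(p^n)\rangle\to0 .
\]
Since $s\ge0$ and the norm is weakly lower semicontinuous, we obtain $\Psi(y-p,g(y))\le0$. Thus $p\in Z=Fix(T)$.
\hfill$\Box$

\begin{theorem}\label{T1}
Assume $(A_1)$--$(A_5)$ and $S=Sol(C,f)\cap Fix(T)\ne\emptyset$. Then Algorithm 1 is well defined, each iteration evaluates $T$ at most $m_0+1$ times, and $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ converge strongly to $x^*=P_S(x^0)$. Moreover,
\begin{equation}\label{rate}
\min_{0\le k<N}\|z^k-Tz^k\|\le\frac{2M\|x^*-x^0\|}{|\kappa|\sqrt N},\qquad\forall N\ge1 .
\end{equation}
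\end{theorem}
\noindent{\bf Proof.}
The set $S$ is closed and convex by Lemma~\ref{inner}(c), so $x^*$ exists. Lemmas~\ref{anh}(ii) and \ref{inner}(b) give $S\subset C_k$ whenever $x^k$ is defined. We have $Q_0=\HH$. If $S\subset Q_k$, then $A_k$ is a closed convex set containing $S$. So $x^{k+1}$ exists, and $S\subset A_k\subset Q_{k+1}$ by the characterization of the projection. By induction, the algorithm is well defined and
\begin{equation}\label{bd}
\|x^k-x^0\|\le\|x^*-x^0\|,\qquad\forall k .
\end{equation}
From $x^{k+1}\in C_k\cap Q_k$ we get
\[
d_k\le\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2 .
\]
Hence $\sum_kd_k\le\|x^*-x^0\|^2$. With Lemma~\ref{inner}(a), this proves (\ref{rate}). It also shows that $x^k-y^k$, $y^k-z^k$ and $g(z^k)$ tend to $0$.

Suppose $x^{k_i}\rightharpoonup p$. Then $z^{k_i}\rightharpoonup p$, and Lemma~\ref{inner}(c) gives $p\in Fix(T)$. By Lemma~\ref{anh}(i), for $y\in C$,
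\[
f(x^{k_i},y)-f(x^{k_i},y^{k_i})\ge-\underline\rho^{-1}\|x^{k_i}-y^{k_i}\|\,\|y-y^{k_i}\| .
\]
By $(A_1)$, the limit of this inequality is $f(p,y)\ge0$. So $p\in S$. Lemma~\ref{yx} and (\ref{bd}) now give $x^k\to x^*$, and $\{y^k\}$, $\{z^k\}$ have the same limit.
\hfill$\Box$

\begin{remark}
Some change to (\ref{dk}) is necessary. Let $s=0$, $a>0$, $c\ge0$, $\delta<0$ and $L>1$. Since $b<a$, there is $\mu\in(2,L+1]$ with $b\mu\le2a$. On $C=\RR$, take $f=0$ and $g(x)=\mu\max\{x,0\}$. Then $T$ is $L$-Lipschitz. The left side of (\ref{res}) is at most $(b-2a/\mu)|g(x)-g(y)|^2\le0$, and the right side is nonnegative. With $x^0=1$ and $\beta_0=0$, iteration (\ref{dk}) gives $x^k=1-\mu/2<0$ for all $k\ge1$, whereas $P_S(x^0)=0$.
\end{remark}

\section{Lower bounds for all algorithms}

\begin{definition}
A \emph{deterministic algorithm} on $C$ selects, for $k=0,1,\dots$, a test point $w^k\in C$ and an approximation $x^k\in C$ as arbitrary functions of the values $Tw^0,\dots,Tw^{k-1}$. A \emph{randomized algorithm} is a family of deterministic algorithms indexed by a probability space, such that $\langle w^k,v\rangle$ and $\langle x^k,v\rangle$ are random variables for every Lipschitz $T:C\to C$ and every $v\in\HH$.
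\end{definition}

An algorithm may depend on $C$, $L$ and the coefficients, and its memory and computing power are unlimited. Algorithm 1 and both algorithms of \cite{DK} are of this kind. The bifunction $f=0$ satisfies $(A_1)$--$(A_4)$ and gives $S=Fix(T)$. So lower bounds for finding fixed points also apply to the problem of finding common solutions.

Lemma~\ref{lift} and Theorems~\ref{T2} and~\ref{T3} are proved under the following assumption.
\begin{itemize}
\item[$(B)$] $L>1$, $c\ge0$, and either $s<0$ or $s+2|a|(L-1)+b(L-1)^2\le0$.
\end{itemize}
For $L>1$, $c\ge0$ and $a\ge0$, assumption $(B)$ says exactly that (\ref{new2}) fails. If $s\ge0$, we put $\tau=L-1$. If $s<0$, we fix $\tau\in(0,L-1]$ so small that $s+4|a|\tau+2|b|\tau^2\le0$.

Let $E$ and $F$ be Hilbert spaces, and let $D\subset E$ be nonempty, closed and convex. Let $K\subset F$ be a closed convex cone that is acute, meaning that $\langle v,v'\rangle\ge0$ for all $v,v'\in K$. In the Hilbert sum $E\oplus F\oplus F\oplus\cdots$, consider the closed convex set
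\begin{equation}\label{setC}
C=\{(\xi,y_1,y_2,\dots):\xi\in D,\ y_n\in K\ \text{for all }n\ge1\}.
\end{equation}
To a mapping $\Phi:D\to K$ we associate the self-mapping of $C$ given by
\begin{equation}\label{TPhi}
T_\Phi(\xi,y_1,y_2,\dots)=(\xi,y_1,y_2,\dots)+\tau\,(0,\Phi(\xi),y_1,y_2,\dots).
\end{equation}

\begin{lemma}\label{lift}
Assume $(B)$, and suppose that
\begin{equation}\label{up}
\|\Phi(\xi)-\Phi(\xi')\|^2\le(1+1/L)\|\xi-\xi'\|^2,\qquad\forall\xi,\xi'\in D .
\end{equation}
If $s>0$, suppose also that
\begin{equation}\label{low}
\|\Phi(\xi)-\Phi(\xi')\|\ge\|\xi-\xi'\|,\qquad\forall\xi,\xi'\in D .
\end{equation}
Then $T_\Phi$ is $L$-Lipschitz and $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid. Its fixed points are the points $(\xi,0,0,\dots)$ with $\Phi(\xi)=0$, and $\|x-T_\Phi x\|\ge\tau\|\Phi(\xi)\|$ for $x=(\xi,y_1,y_2,\dots)\in C$.
\end{lemma}
\noindent{\bf Proof.}
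The last sentence follows from $g(x)=-\tau(0,\Phi(\xi),y_1,y_2,\dots)$. Take $x,x'\in C$. Let $\Delta$ denote the difference between the values of a quantity at $x$ and at $x'$, and put $Y^2=\sum_{n\ge1}\|\Delta y_n\|^2$.

Apply the inequality $\|v+\tau v'\|^2\le(1+\tau)(\|v\|^2+\tau\|v'\|^2)$ to each $F$-component of $\Delta T_\Phi$. Since $\tau\le L-1$, (\ref{up}) yields
\begin{align*}
\|\Delta T_\Phi\|^2&\le\|\Delta\xi\|^2+\tau(1+\tau)\|\Delta\Phi\|^2+(1+\tau)^2Y^2\\
&\le\big(1+(L-1)L(1+1/L)\big)\|\Delta\xi\|^2+L^2Y^2=L^2\|\Delta x\|^2 .
\end{align*}

It remains to verify (\ref{res}). Its right side is nonnegative, because $K$ is acute and $c\ge0$. Put $W^2=\|\Delta\Phi\|^2+Y^2$, so that $\|\Delta g\|=\tau W$. The $E$-component of $\Delta g$ vanishes, and so $|\langle\Delta x,\Delta g\rangle|\le\tau YW\le\tau W^2$. Therefore
\[
\Psi(\Delta x,\Delta g)\le s\|\Delta x\|^2+(2|a|\tau+b\tau^2)W^2 .
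\]
If $s\ge0$, then $s\|\Delta x\|^2\le sW^2$; this is trivial for $s=0$ and follows from (\ref{low}) for $s>0$. Thus $\Psi(\Delta x,\Delta g)\le(s+2|a|\tau+b\tau^2)W^2\le0$ by $(B)$. If $s<0$, we use $W^2\le2\|\Delta x\|^2$ to get $\Psi(\Delta x,\Delta g)\le(s+4|a|\tau+2|b|\tau^2)\|\Delta x\|^2\le0$.
\hfill$\Box$

\medskip
When $s>0$, conditions (\ref{up}) and (\ref{low}) allow $\Phi$ a distortion of only $\sqrt{1+1/L}$. The next lemma shows that this is enough to turn a segment through a right angle, which is how we shall hide the zero of $\Phi$.

\begin{lemma}\label{spiral}
Let $L>1$ and $\eta=e^{-\pi\sqrt L/2}<1/2$. There is a curve $\zeta:[0,1]\to\RR^2$ with $\zeta(t)\in[0,1]\times[0,t]$ for all $t$, with $\zeta(t)=(1,t)$ for $t\le\eta$ and $\zeta(1)=(0,0)$, and such that
\[
(t-t')^2\le\|\zeta(t)-\zeta(t')\|^2\le(1+1/L)(t-t')^2,\qquad\forall t,t'\in[0,1].
\]
\end{lemma}
\noindent{\bf Proof.}
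Put
\[
\varphi(t)=\frac1{\sqrt L}\log\frac{\max\{t,\eta\}}\eta,\qquad\zeta(t)=\big(1-t\sin\varphi(t),\ t\cos\varphi(t)\big).
\]
The angle $\varphi$ vanishes on $[0,\eta]$ and increases to $\varphi(1)=\pi/2$. This gives the first three properties. By the law of cosines,
\[
\|\zeta(t)-\zeta(t')\|^2=(t-t')^2+4tt'\sin^2\frac{\varphi(t)-\varphi(t')}2 .
\]
The last term vanishes if $tt'=0$, and otherwise it is at most $L^{-1}tt'\log^2(t/t')$. Finally, $\sqrt{tt'}\,|\log(t/t')|\le|t-t'|$, because $|v|\le2|\sinh(v/2)|$ for real $v$.
\hfill$\Box$

\begin{theorem}\label{T2}
Assume $(B)$, and let $\HH$ be infinite-dimensional. There is an unbounded closed convex set $C\subset\HH$, containing $0$, with the following properties for every randomized algorithm on $C$.
\begin{itemize}
\item[(a)] Let $\theta\in(0,1)$, and let $\{\epsilon_k\}\subset(0,1/4]$ tend to $0$. There is an $L$-Lipschitz mapping $T:C\to C$ that satisfies (\ref{sgh}) and has a unique fixed point $p$, with $\|p\|\le1$, such that with probability at least $1-\theta$,
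\begin{equation}\label{slow}
\|x^k-p\|\ge\epsilon_k\quad\text{and}\quad\|x^k-Tx^k\|\ge\tau\epsilon_k\qquad\text{for all }k .
\end{equation}
\item[(b)] If $\HH$ is nonseparable, there is such a mapping for which, almost surely, (\ref{slow}) holds with $\epsilon_k\equiv1/4$ and no subsequence of $\{x^k\}$ converges weakly to $p$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof.}
Let $J$ be a set whose cardinality is the Hilbert dimension of $\HH$. Let $*\notin J$, $\NN=\{1,2,\dots\}$ and $r_n=2^{-n}$. Take
\[
E=\ell^2(\NN\times J),\qquad F=\ell^2\big(\NN\times(J\cup\{*\})\big),\qquad D=\{\xi\in E:0\le\xi_{n,j}\le r_n\ \forall n,j\},
\]
and let $K$ be the cone of nonnegative vectors in $F$. We identify $\HH$ with $E\oplus F\oplus F\oplus\cdots$, which has the same dimension, and define $C$ by (\ref{setC}).

We define $\Phi$ on one block $n\in\NN$ at a time. Block $n$ is \emph{straight} if
\[
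\Phi(\xi)_{n,*}=r_n,\qquad\Phi(\xi)_{n,j}=\xi_{n,j}\quad(j\in J).
\]
It is \emph{bent at} $j_n\in J$ if two of these coordinates are changed to
\[
\big(\Phi(\xi)_{n,*},\ \Phi(\xi)_{n,j_n}\big)=r_n\,\zeta(\xi_{n,j_n}/r_n).
\]
By Lemma~\ref{spiral}, any choice of straight and bent blocks gives a mapping $\Phi:D\to K$ that satisfies (\ref{up}) and (\ref{low}). Given $j_1,j_2,\dots$, let $T_n$ be the mapping (\ref{TPhi}) with blocks $1,\dots,n$ bent and the others straight ($n\ge0$). Let $T$ be the mapping with all blocks bent. By Lemma~\ref{lift}, all these mappings are $L$-Lipschitz and satisfy (\ref{sgh}). As $\zeta$ is injective, the only fixed point of $T$ is $p=(\xi^*,0,0,\dots)$, where $\xi^*_{n,j_n}=r_n$ and the other coordinates of $\xi^*$ vanish. In particular, $\|p\|^2=1/3$.

Say that $x=(\xi,y_1,\dots)\in C$ \emph{hits} $(n,j)$ if $\xi_{n,j}>\eta r_n$, and that it \emph{misses} $(n,j)$ otherwise. For a given $n$, a point hits only finitely many pairs $(n,j)$. If $x$ misses $(n,j_n)$, then bending block $n$ at $j_n$ does not change $\Phi(\xi)$, and
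\begin{equation}\label{miss}
\|x-p\|\ge(1-\eta)r_n\ge r_{n+1},\qquad\|x-Tx\|\ge\tau r_n .
\end{equation}

For (a), choose integers $0\le N_1<N_2<\cdots$ such that $\epsilon_k\le r_{n+2}$ for $k>N_n$. For (b), put $N_n=\infty$ for all $n$. We select the indices $j_n$ recursively. Suppose that $j_1,\dots,j_{n-1}$ are known, and run the algorithm on $T_{n-1}$. Let $B_{n,j}(N)$ be the event that one of the points $w^k,x^k$ with $k\le N$ hits $(n,j)$. For finite $N$, each outcome lies in $B_{n,j}(N)$ for only finitely many $j$. By dominated convergence, for each $\epsilon>0$ only finitely many of these events have probability greater than $\epsilon$. In case (a), we can therefore choose $j_n$ with
\[
\mathbb P\big(B_{n,j_n}(N_n)\big)\le\theta\,2^{-n}.
\]
The same fact shows that $B_{n,j}(\infty)=\bigcup_NB_{n,j}(N)$ is a null event for all but countably many $j$. In case (b) the set $J$ is uncountable, and we choose $j_n$ so that this event is null.

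Fix an outcome outside $\bigcup_nB_{n,j_n}(N_n)$. These outcomes have probability at least $1-\theta$ in case (a), and probability $1$ in case (b). The mappings $T_{m-1}$ and $T_m$ agree at points that miss $(m,j_m)$. By induction on $k$, the algorithm produces the same $w^k,x^k$ on both mappings for $k\le N_m$. Now fix $n$. Since $N_m\ge N_n$ for $m\ge n$, the points $w^k,x^k$ with $k\le N_n$ are the same for all of $T_{n-1},T_n,T_{n+1},\dots$ They therefore miss $(m,j_m)$ for every $m\ge n$. At such points $T$ agrees with $T_{n-1}$. So these are also the points produced on $T$, and (\ref{miss}) holds at $x^k$ for all $k\le N_n$.

In case (a), given $k$, let $n$ be the least index with $k\le N_n$. Then $\epsilon_k\le r_{n+1}$, and (\ref{slow}) follows from (\ref{miss}). In case (b), every $x^k$ misses $(1,j_1)$, which gives (\ref{slow}) with $\epsilon_k\equiv1/4$. The coordinate $(1,j_1)$ is at most $\eta r_1$ for every $x^k$ and equals $r_1$ for $p$. So no subsequence converges weakly to $p$.
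\hfill$\Box$

\medskip
When $s\le0$, Lemma~\ref{lift} does not require (\ref{low}). This lets us rule out convergence in separable spaces too.

\begin{theorem}\label{T3}
Assume $(B)$ and $s\le0$, and let $\HH$ be infinite-dimensional. There is a closed convex cone $C\subset\HH$ with the following property. For every deterministic algorithm on $C$, there is an $L$-Lipschitz mapping $T:C\to C$ that satisfies (\ref{sgh}) and has a unique fixed point, to which $\{x^k\}$ does not converge weakly.
\end{theorem}
\noindent{\bf Proof.}
Write $\HH=E\oplus\RR\oplus\RR\oplus\cdots$ with $E$ infinite-dimensional. Take $D=E$, $F=\RR$ and $K=[0,\infty)$ in (\ref{setC}). By Lemma~\ref{lift}, we may use $T_\Phi$ for any $1$-Lipschitz function $\Phi:E\to[0,\infty)$ with exactly one zero. The value $T_\Phi w^k$ is determined by $w^k$ and the number $\Phi(\xi^k)$, where $\xi^k$ is the $E$-component of $w^k$. We supply these numbers while the algorithm runs, and define $\Phi$ afterwards.

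Fix a unit vector $e\in E$. For a pair $P=(p,r)\in E\times[0,\infty)$, put
\[
\phi_P(\xi)=\big(\|\xi-p\|^2+r^2\big)^{1/2}.
\]
This function is $1$-Lipschitz. We keep a finite list of pairs and answer the test point $w^k$ with the minimum of $\phi_P(\xi^k)$ over the current list. To \emph{refine} an entry $(p,r)$ is to replace it by
\[
\Big(p+\frac{\sqrt3}2\,r\,v,\ \frac r2\Big).
\]
Here $v\in E$ is a unit vector orthogonal to $e$, to all vectors $v$ used earlier, and to all points $\xi^k$ answered so far. The vector $p$ will always lie in the span of $e$ and the earlier vectors $v$. So a refinement does not change $\phi_P$ at any point already answered, and it does not change $\langle p,e\rangle$.

The list starts with $P_*=(-e,1)$ and $P_0=(e,1)$, and $P_0$ is never refined. We then work in phases $j=1,2,\dots$ At the start of phase $j$, we refine $P_*$ once and append a copy $P_j$ of $P_0$. Then we repeatedly refine $P_j$ and answer the next test point $w^k$. The phase ends after an answer for which the corresponding approximation satisfies $\langle x^k,e\rangle>0$.

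Every test point is answered, since each phase answers at least one. Each entry converges, since its successive displacements decrease geometrically. Let $\Phi$ be the infimum of $\phi_P$ over the limits $P$ of all entries. Then $\Phi$ is nonnegative and $1$-Lipschitz. Once $\xi^k$ has been answered, the existing entries keep their values at $\xi^k$, and every later entry has the value $\phi_{P_0}(\xi^k)$ there. Hence $\Phi$ reproduces all our answers, and the run that we have built is the run of the algorithm on $T_\Phi$. There are two cases.

{\it Case 1.} Some phase $j$ never ends. Then the list remains finite, $P_j$ tends to a pair $(p,0)$ with $\langle p,e\rangle=1$, and every other entry keeps a positive second component. So $p$ is the only zero of $\Phi$. But $\langle x^k,e\rangle\le0$ for all large $k$.

{\it Case 2.} Every phase ends. Then $P_*$ tends to a pair $(p,0)$ with $\langle p,e\rangle=-1$. Each $P_j$, $j\ge1$, stops at a pair $(p_j,r_j)$ with $r_j>0$. The vectors $p_j-e$ are mutually orthogonal and have norm at least $\sqrt3/2$, so $\|p_i-p_j\|>1$ for $i\ne j$. Thus a point $\xi$ is within distance $1/2$ of at most one $p_j$, and $\inf_{j\ge0}\phi_{P_j}(\xi)>0$. Again $p$ is the only zero of $\Phi$. But $\langle x^k,e\rangle>0$ for infinitely many $k$.

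In both cases, $\{x^k\}$ does not converge weakly to the unique fixed point $(p,0,0,\dots)$ of $T_\Phi$.
\hfill$\Box$

\begin{remark}
(i) Under the assumptions of Theorem~\ref{T3}, we may also take $\Phi=\operatorname{dist}(\cdot,Z)$ for any nonempty closed set $Z\subset E$. Then $Fix(T_\Phi)=Z\times\{0\}$. So, for $s=0$, $a>0$ and $c\ge0$, the fixed point set is always convex when $\delta>-a(L+1)/(L-1)$, and it can be a copy of any nonempty closed set at equality.

(ii) The proof of Theorem~\ref{T3} allows test points and approximations anywhere in $\HH$. For $\ell>0$, the operator $g(x)=-\ell(0,\Phi(\xi),y_1,y_2,\dots)$ is $\ell$-Lipschitz on $\HH$. As in Lemma~\ref{lift}, it satisfies
\[
\langle x-x',g(x)-g(x')\rangle\ge-\ell^{-1}\|g(x)-g(x')\|^2 .
\]
Hence, in infinite dimension, no deterministic algorithm extends the weak Minty range $\sigma<1/\ell$ of \cite{AKW} to $\sigma=1/\ell$, even for unconstrained equations with a unique solution.
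\end{remark}

We now combine the results. Let $\mathcal T_L(C)$ be the class of $L$-Lipschitz self-mappings of $C$ that satisfy (\ref{sgh}) and have a fixed point. Below, $C$ ranges over nonempty closed convex sets.

\begin{theorem}\label{T4}
Let $\alpha+\beta\ge0$, $\beta+\delta\le0$ and $L>1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\alpha+2\beta+\gamma\ge0$ and $(\alpha+\beta)L^2+\beta+\gamma+\delta(L-1)^2>0$.
\item[(b)] For every $\HH$ and $C\subset\HH$, some deterministic algorithm converges strongly to a fixed point for each $T\in\mathcal T_L(C)$.
\item[(c)] For every $\HH$ and $C\subset\HH$, some randomized algorithm converges weakly to a fixed point with positive probability for each $T\in\mathcal T_L(C)$.
\item[(d)] For every $C\subset\ell^2$, there are a deterministic algorithm and a positive sequence $\epsilon_k\to0$ such that $\|x^k-Tx^k\|=O(\epsilon_k)$ for each $T\in\mathcal T_L(C)$. The implied constant may depend on $T$.
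\end{itemize}
Statement (b), restricted to $\HH=\ell^2$, holds if and only if either (a) holds or $\alpha+2\beta+\gamma>0$.
\end{theorem}
\noindent{\bf Proof.}
Assume (a). Remark~\ref{R1} and Theorem~\ref{T1} with $f=0$ give (b), and hence (c). If the algorithm instead reports the point $z^i$ with the least residual seen so far, then (\ref{rate}) gives (d) with $\epsilon_k=(k+1)^{-1/2}$.

If (a) fails, then $(B)$ holds. Theorem~\ref{T2}(b) refutes (c), and hence (b). Theorem~\ref{T2}(a), applied to the sequence $\min\{1/4,\sqrt{\epsilon_k}\}$, refutes (d).

For the last assertion, Theorem~\ref{T3} covers the case in which (a) fails and $s\le0$. It remains to consider $s>0$. Test a dense sequence in $C$ and report the tested point with the least residual. These residuals tend to $0$, because $T$ is continuous and has a fixed point $p$. By (\ref{res}),
\[
s\|x-p\|^2\le2|a|\,\|x-p\|\,\|g(x)\|+|b|\,\|g(x)\|^2 .
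\]
So $\|x-p\|$ is at most a constant times $\|g(x)\|$, and the reported points converge to $p$.
\hfill$\Box$

\begin{corollary}\label{C1}
Let $\beta+\delta\le0$ and $\alpha+\beta+\delta\ne0$, with no restriction on the sign of $\alpha+\beta$. Replace $\mathcal T_L(C)$ by the class of all self-mappings of $C$, continuous or not, that satisfy (\ref{sgh}) and have a fixed point. Then each of the statements (b), (c), (d) of Theorem~\ref{T4} is equivalent to
\[
\alpha+2\beta+\gamma\ge0\quad\text{and}\quad\alpha+\beta+\delta>0 .
\]
\end{corollary}
\noindent{\bf Proof.}
If $s\ge0$ and $b>0$, use Theorem~\ref{T1} with $\lambda=0$. If $s<0$ or $b<0$, then $(B)$ holds for large $L$, and Theorem~\ref{T2} applies as in the previous proof.
\hfill$\Box$

\medskip
{\bf Conclusion}. Apart from coefficients that admit only the identity, the first condition in (\ref{old}) cannot be weakened by any algorithm that uses values of $T$. The other two can be replaced by $\alpha+\beta+\delta>0$, and for $L$-Lipschitz mappings with $L>1$ and $\alpha+\beta\ge0$ the exact range is (\ref{new}). We have not determined the exact range for bounded sets $C$, for a prescribed $L$ when $\alpha+\beta<0$, or for discontinuous mappings when $\alpha+\beta+\delta=0$.

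\end{document}
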